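# A short proof of asymptotic normality for de-biased high-dimensional expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Zhang and Zhao (2024) proposed a de-biased estimator and a Wald test for sparse linear expectile regression with amenable regularizers. We give a short, self-contained proof of their main theorem. The discontinuous weights enter through one entrywise bound, one deterministic lemma covers all the penalized regressions, and an exact identity gives the linear expansion without first-order optimality conditions. The printed theorem omits a rate condition and a Lindeberg-type condition on which its proof relies. We state both and show by example that neither can be left out. Several other hypotheses turn out to be unnecessary.

*Keywords:* Amenable regularizer, De-biased estimator, Expectile regression, Wald test.

## 1. Introduction

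When a regression has more covariates than observations, penalization makes estimation possible but leaves a bias that invalidates the usual tests. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) remove this bias by a one-step correction. For the squared loss, Caner and Kock (2018) obtain heteroscedasticity-robust joint tests, and Voltarelli and Oliveira (2026) weaken the tail conditions. Janková and van de Geer (2016) treat less smooth losses by entropy methods.

Expectile regression (Newey and Powell, 1987) describes the conditional distribution away from its mean, and Gu and Zou (2016) analyse its penalized version. The second derivative of its loss has a jump, so the theory of van de Geer et al. (2014) does not apply. Li, Li, Zhang and Zhao (2024), hereafter LLZZ, develop de-biased inference for this loss. Their main result, Theorem 3, asserts asymptotic normality, consistency of the sandwich variance estimator, and a chi-square limit. We refer throughout to the arXiv version of January 2024. Cao and Wang (2026) extend the method to streaming data for the Lasso, assuming a bounded conditional error variance and a Lindeberg condition.

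The proof of LLZZ is the only one we know in their generality. It derives estimation and prediction bounds separately for the initial and node-wise regressions, using lemmas of Loh and Wainwright (2015). It follows the estimated weights through seven node-wise error terms. It then uses the node-wise first-order conditions for the bias, and concentration of a $p\times p$ matrix of fourth-order products for the variance.

We simplify this argument in four ways. First, we bound the entries of the Hessian once, for all relevant weights, after which the node-wise analysis is matrix algebra. Second, a single comparison of objective values handles all $p+1$ regressions, with no cone lemma or prediction bound. Third, identity (3) below writes the remainder as products of errors. It needs no first-order condition, so it also covers minimizers on the boundary of the constraint set. Fourth, the variance estimator is handled in the fixed dimension of the hypothesis.

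The ingredients have precedents. That a weight changes only when a residual changes sign is the observation behind Lemma 1 of LLZZ. Comparing objective values is the standard Lasso argument (Bühlmann and van de Geer, 2011), used for concave penalties by Zhang and Zhang (2012). Product remainders are familiar from orthogonal scores (Ning and Liu, 2017; Chernozhukov et al., 2018), and the latter paper also compares estimated and true influence values in empirical mean square. We prove everything we use, apart from the classical limit theorems quoted in Section A.4.

Sections 2 and 3 describe the model and the method, and Section 4 states the results. Section 5 gives two counterexamples to the printed statement, and Section 6 concludes. The proofs are in Appendix A.

**Notations.** For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{l_\infty}$ is the largest $l_1$ norm of a row. We write $\mathsf E_n$ for the sample average, dropping the observation index, and $\|Z\|_n=(\mathsf E_n\|Z\|_2^2)^{1/2}$. The dimension $p$ tends to infinity with $n$, and $a=\sqrt{(\ln p)/n}$. "With high probability" means with probability tending to one.

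## 2. The expectile model and the testing problem

Fix $\tau\in(0,1)$ and put
$$
w(u)=|\tau-\mathbb I(u<0)|,\qquad \psi(u)=w(u)u,\qquad \rho_\tau(u)=w(u)u^2,\qquad \tau_0=\min\{\tau,1-\tau\}.
$$
Thus $\psi=\rho_\tau'/2$ and $\tau_0\le w\le1$. We observe $n$ independent copies $(X_i,y_i)$ of $(X,y)$, where $X=(x_1,\dots,x_p)^\top$ and
$$
y=X^\top\beta^\ast+\epsilon,\qquad \mathsf E[\psi(\epsilon)\mid X]=0 .
$$
The aim is to test a hypothesized value of $\mathbf R\beta^\ast$, where $\mathbf R$ is a $p_0\times p$ matrix and $p_0$ is fixed. As in LLZZ, the initial estimator is a global minimizer,
$$
\hat\beta\in\arg\min_{\|\beta\|_1\le R}\ \tfrac12\mathsf E_n\rho_\tau(y-X^\top\beta)+P_\lambda(\beta).
$$

**Definition 1** (Amenable regularizer; Loh and Wainwright, 2015, 2017). The function $P_\lambda(\beta)=\sum_jp_\lambda(\beta_j)$ is *$\mu$-amenable* if:

1. $p_\lambda$ is even and $p_\lambda(0)=0$;
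2. on $(0,\infty)$, $p_\lambda$ is differentiable and non-decreasing, and $p_\lambda(u)/u$ is non-increasing;
3. $p_\lambda'(u)\to\lambda$ as $u\downarrow0$;
4. $p_\lambda(u)+\mu u^2/2$ is convex.

**Remark 1.** The Lasso, SCAD and MCP are examples. We need only the following properties, noted by Loh and Wainwright (2015):
$$
p_\lambda\ge0,\qquad p_\lambda\text{ is }\lambda\text{-Lipschitz},\qquad p_\lambda(u)\ge\lambda|u|-\mu u^2/2. \tag{1}
$$
Indeed, $p_\lambda$ is continuous by condition 4, so $p_\lambda(u)/u\to\lambda$ as $u\downarrow0$. Condition 2 then gives $0\le p_\lambda'(u)\le p_\lambda(u)/u\le\lambda$ for $u>0$. Finally, the convex function in condition 4 lies above its one-sided tangents at zero.

## 3. The de-biased method

### 3.1. The estimator and an exact identity

Let $\delta=\hat\beta-\beta^\ast$ and $\hat\epsilon_i=\epsilon_i-X_i^\top\delta$. Define
$$
\Sigma=\mathsf E[XX^\top],\qquad H=\mathsf E[w(\epsilon)XX^\top],\qquad \Theta=H^{-1},\qquad S=\mathsf E_n[X\psi(\epsilon)].
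$$
Given an estimator $\hat\Theta$ of $\Theta$, the de-biased estimator is
$$
\hat\beta_{de}=\hat\beta+\hat\Theta\,\mathsf E_n[X\psi(\hat\epsilon)].
$$
Since $\psi$ is a primitive of $w$,
$$
\psi(\hat\epsilon_i)=\psi(\epsilon_i)-\tilde w_iX_i^\top\delta,\qquad \tilde w_i=\int_0^1w(\epsilon_i-uX_i^\top\delta)\,du. \tag{2}
$$
With $\tilde H=\mathsf E_n[\tilde wXX^\top]$, this gives $\hat\beta_{de}-\beta^\ast=\delta+\hat\Theta(S-\tilde H\delta)$. Substituting $\Theta H\delta$ for the first $\delta$, we get
$$
\hat\beta_{de}-\beta^\ast-\Theta S=(\hat\Theta-\Theta)S-(\hat\Theta-\Theta)H\delta-\hat\Theta(\tilde H-H)\delta. \tag{3}
$$

### 3.2. The node-wise inverse

Let $\hat H=\mathsf E_n[w(\hat\epsilon)XX^\top]$. For each $j$, take a regularizer $Q_{\lambda_j}$ and
$$
\hat\varphi_j\in\arg\min_{\|\varphi\|_1\le R_j}\ \tfrac12\mathsf E_n\big[w(\hat\epsilon)(x_j-X_{-j}^\top\varphi)^2\big]+Q_{\lambda_j}(\varphi).
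$$
Let $\hat v_j\in\mathbb R^p$ have $j$th entry $1$ and remaining entries $-\hat\varphi_j$. The $j$th row of $\hat\Theta$, written as a column, is
$$
\hat\Theta_j=\hat v_j/\hat\phi_j^2,\qquad \hat\phi_j^2=\hat v_j^\top\hat H\hat v_j+\hat\varphi_j^\top\nabla Q_{\lambda_j}(\hat\varphi_j).
$$
Zero coordinates of $\hat\varphi_j$ contribute zero to the last term. The population counterparts are $\phi_j^2=1/\Theta_{jj}$, $v_j=\phi_j^2\Theta_j$ and $\varphi_j=-(v_j)_{-j}$. With $e_j$ the $j$th unit vector, they satisfy
$$
Hv_j=\phi_j^2e_j. \tag{4}
$$

### 3.3. The test statistic

Define the true and estimated influence values and their second moments by
$$
\xi=\mathbf R\Theta X\psi(\epsilon),\quad \hat\xi=\mathbf R\hat\Theta X\psi(\hat\epsilon),\qquad \Omega_{\mathbf R}=\mathsf E[\xi\xi^\top],\quad \hat\Omega_{\mathbf R}=\mathsf E_n[\hat\xi\hat\xi^\top].
$$
These are the sandwich matrices of LLZZ. The Wald statistic is
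$$
T_{\mathbf R}=n\,\{\mathbf R(\hat\beta_{de}-\beta^\ast)\}^\top\hat\Omega_{\mathbf R}^{-1}\,\mathbf R(\hat\beta_{de}-\beta^\ast).
$$

## 4. Assumptions and statistical results

### 4.1. Assumptions

Let $s=1\vee\|\beta^\ast\|_0$, $t=1\vee\max_j\|\varphi_j\|_0$ and $\bar\lambda=\max_j\lambda_j$. LLZZ write $s^{\ast\ast}$ and $\lambda^{\ast\ast}$ for $t$ and $\bar\lambda$. Their proofs treat $s$, $t$, $R$ and the envelope $K$ below as bounded away from zero, and we take all four to be at least one.

**Assumption 1.** For a constant $c\ge1$:

(i) $\mathsf E\epsilon^4\le c$, $\max_i|\epsilon_i|=O_p(K)$, and $\epsilon$ has a marginal density bounded by $c$;

(ii) $\max_j\mathsf Ex_j^4\le c$, $\max_i\|X_i\|_\infty=O_p(K)$, and $\max_j\Pr(|x_j|>cK)=o(a^2)$;

(iii) $K^2a\to0$;

(iv) the eigenvalues of $\Sigma$ lie in $[1/c,c]$.

**Assumption 2.** The regularizers are $\mu$-amenable for a fixed $\mu$, and $\|\beta^\ast\|_1\le R$ and $\|\varphi_j\|_1\le R_j$ for all $j$. For a sufficiently large constant $M\ge1$, depending only on $\tau,\mu,c$,
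$$
\lambda\ge MRa,\qquad \lambda_j\ge M\big(R_ja\vee s\sqrt t\,K^3\lambda\big),\qquad (s\vee t)\lambda\bar\lambda=o(n^{-1/2}).
$$

These conditions are all taken from LLZZ. Their statement lists $t\lambda\bar\lambda=o(n^{-1/2})$, while the last line of the proof of their Theorem 2 invokes $s\lambda\bar\lambda=o(n^{-1/2})$. We list both, since the theorem is false without the second (Example 1). We do not impose their conditions $\tau_0\lambda_{\min}(\Sigma)>3\mu/4$, $t^2K^2a\to0$ and $K^4a\to0$, or their tail probability bound for $\epsilon$.

Below, $C$ denotes constants that depend only on $\tau,\mu,c$ and, where $\mathbf R$ is involved, on $p_0$ and the bounds assumed for $\mathbf R$. They never depend on $M$.

### 4.2. Preliminary results

Assumptions 1 and 2 are in force for the rest of Section 4.

**Proposition 1** (The initial estimator). *With high probability, $\|\delta\|_2\le C\sqrt s\,\lambda$ and $\|\delta\|_1\le Cs\lambda$.*

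The next lemma is the only place where the jump of $w$ has to be controlled.

**Lemma 1** (Stability of the Hessian). *Let $\eta=K^3s\lambda$. With high probability,*
$$
\|\hat H-H\|_\infty\vee\|\tilde H-H\|_\infty\le C\eta .
$$

**Theorem 1** (The node-wise inverse). *With high probability, for all $j$,*
$$
\|\hat\Theta_j-\Theta_j\|_2\le C\sqrt t\,\bar\lambda,\qquad \|\hat\Theta_j-\Theta_j\|_1\le Ct\bar\lambda,\qquad \|\Theta_j\|_1\vee\|\hat\Theta_j\|_1\le C\sqrt t .
$$

### 4.3. Main results

**Theorem 2** (Linear expansion). *With high probability,*
$$
\|\hat\beta_{de}-\beta^\ast-\Theta S\|_\infty\le C(s\vee t)\lambda\bar\lambda=o(n^{-1/2}).
$$

The law of $\xi$ may change with $n$, so we standardize it. Put $\zeta=\Omega_{\mathbf R}^{-1/2}\xi$. Lindeberg's condition is
$$
\mathsf E\big[\|\zeta\|_2^2\,\mathbb I(\|\zeta\|_2>h\sqrt n)\big]\to0\quad\text{for every }h>0. \tag{L}
$$

**Theorem 3** (Asymptotic normality and the Wald test). *Suppose that $\|\mathbf R\|_{l_\infty}=O(1)$ and that $\mathbf R\mathbf R^\top$ has a nonsingular limit. Then $\liminf_n\lambda_{\min}(\Omega_{\mathbf R})>0$, and the following hold.*

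*(i) The convergence*
$$
\sqrt n\,\Omega_{\mathbf R}^{-1/2}\mathbf R(\hat\beta_{de}-\beta^\ast)\xrightarrow{d}\mathcal N_{p_0}(0,\mathbf I) \tag{5}
$$
*holds if and only if (L) does. In that case $\Omega_{\mathbf R}^{-1/2}\hat\Omega_{\mathbf R}\Omega_{\mathbf R}^{-1/2}\to\mathbf I$ in probability and $T_{\mathbf R}\xrightarrow{d}\chi^2(p_0)$.*

*(ii) If $\mathsf E\epsilon^8$ and $\max_j\mathsf Ex_j^8$ are bounded, then (L) holds and $\|\hat\Omega_{\mathbf R}-\Omega_{\mathbf R}\|_\infty=O_p(t^{3/2}\bar\lambda)$.*

*(iii) Without eighth moments, (L) holds if the law of $\xi$ does not depend on $n$. It also holds if the law of $\epsilon$ does not depend on $n$ and $t$ is non-decreasing in $n$.*

Statement (5) is the first assertion of Theorem 3 of LLZZ, who write the limit as $\mathcal N_{p_0}(0,\Omega_{\mathbf R})$. They obtain it from the Lindeberg–Lévy theorem, which presupposes a fixed law for $\xi$. Part (iii) includes that case, part (i) identifies every case in which the assertion is true, and Example 2 shows that it can fail.

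Their other two assertions, variance consistency and the chi-square limit, assume eighth moments and $t^{3/2}\bar\lambda\to0$. Both follow from (i) and (ii) with no further hypothesis. Part (i) shows in addition that the Wald test is valid whenever (5) is. We have corrected two misprints: the factor $n$ is missing from their $T_{\mathbf R}$, and their $\mathbf R^\top\mathbf R$ should be $\mathbf R\mathbf R^\top$.

## 5. Two counterexamples to the printed statement

The examples are not used in the proofs. Both take Lasso penalties, $\mathbf R=e_1^\top$ and $K=R=R_j=t=1$.

**Example 1** (The rate condition involving $s$). Let $\tau=1/5$ and let $\epsilon$ be uniform on $[-1,2]$, so that $\mathsf E\psi(\epsilon)=0$ and $\mathsf Ew(\epsilon)=2/5$. Let $p$ be the power of two in $[n^{1/4},2n^{1/4})$. Take a $p\times p$ Hadamard matrix whose first row and column equal the all-ones vector $\mathbf 1$. Set $X=\mathbf 1$ if $\epsilon\in[-1/p,2/p]$, and otherwise draw $X$ uniformly from the other rows.

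Then $X$ is uniform on the rows, so $\Sigma=\mathbf I$. Given $X=\mathbf 1$, the error is uniform on $[-1/p,2/p]$, so $\psi(\epsilon)$ and $w(\epsilon)$ have conditional means $0$ and $2/5$. By subtraction, the same holds given any other row. Hence $H=\frac25\mathbf I$, every $\varphi_j$ is zero, and $\xi=\frac52\psi(\epsilon)$ has a fixed law.

Take
$$
\beta^\ast=b\mathbf 1,\qquad b=n^{-9/20},\qquad \lambda=n^{-2/5},\qquad \lambda_j=Mp\lambda .
$$
Then $s=p$ and $t\lambda\bar\lambda\asymp n^{-11/20}$. Every printed hypothesis of LLZZ holds, but $s\lambda\bar\lambda\asymp n^{-3/10}$.

By orthogonality, $y=\epsilon+pb\,\mathbb I(X=\mathbf 1)$. The observations with $X=\mathbf 1$ form a fraction $(1+o_p(1))/p$ of the sample, and for them $|\epsilon|\le2/p=o(pb)$. Also $\|S\|_\infty=O_p(a)=o_p(b)$ by Lemma A.1. Therefore
$$
\|\mathsf E_n[X\psi(y)]-(b/5)\mathbf 1\|_\infty=o_p(b).
$$
Since $b=o(\lambda)$, convexity gives $\hat\beta=0$ with high probability. Only observations with $X=\mathbf 1$ can then change weight, so $\|\hat H-H\|_\infty=O_p(a+1/p)=o_p(\lambda_j)$. With high probability, every $\hat\varphi_j$ is therefore zero and $\hat\Theta$ is diagonal, with $\hat\Theta_{11}=5/2+o_p(1)$. Thus $\hat\beta_{de,1}=(1/2+o_p(1))b$, and
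$$
\sqrt n(\hat\beta_{de,1}-\beta_1^\ast)=-(1/2+o_p(1))\,n^{1/20}
$$
diverges, although $\Omega_{\mathbf R}$ is constant.

**Example 2** (Lindeberg's condition). Let $\tau=1/2$, $p=n$ and $\beta^\ast=e_1$. Set $(X,\epsilon)=V(X^0,\epsilon^0)$, with $V$, $X^0$ and $\epsilon^0$ independent. Here $X^0$ consists of independent random signs, $\epsilon^0$ is uniform on $[-1,1]$, and $V$ equals $\sqrt n$ with probability $n^{-2}$ and $1$ otherwise.

We have $\mathsf EV^2\to1$ and $\mathsf EV^4\to2$. With $\lambda=Ma$ and $\lambda_j=M^2a$, Assumptions 1 and 2 hold, as do all hypotheses of the first assertion of LLZZ. With high probability every $V_i$ equals one, so Theorem 2 gives $\sqrt n(\hat\beta_{de,1}-\beta^\ast_1)\xrightarrow{d}\mathcal N(0,1/3)$. However, $\Omega_{\mathbf R}=\mathsf EV^4/\{3(\mathsf EV^2)^2\}\to2/3$, so (5) fails.

## 6. Conclusion

The linear expansion of the de-biased expectile estimator follows from an entrywise Hessian bound, one inequality for penalized minimizers, and identity (3). Normality and the Wald test then reduce to classical limit theory in dimension $p_0$. The argument concerns global minimizers, as in the definitions of LLZZ. We make no claim about other stationary points of the non-convex programs.

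## Appendix A: Proofs of the results

Throughout, $n$ is large, $\kappa=\tau_0/c$ and $\hat\Sigma=\mathsf E_n[XX^\top]$. Assumption 2 gives
$$
n^{-1/2}\le a\le\lambda\le\eta,\qquad \sqrt t\,\eta\le\lambda_j/M,\qquad t\bar\lambda\to0. \tag{A.1}
$$
We need one probabilistic lemma and one deterministic lemma. Put $D_j=x_j^2\,\mathbb I(|x_j|>cK)$.

**Lemma A.1.** *The following event $\mathcal E$ has high probability:*
$$
\|\hat\Sigma-\Sigma\|_\infty\vee\|\mathsf E_n[w(\epsilon)XX^\top]-H\|_\infty\vee\|S\|_\infty\vee\max_j\mathsf E_nD_j\le Ca,\qquad \max_j\|x_j\psi(\epsilon)\|_n\le C.
$$

*Proof.* Let $U$ be a function of one observation with $|U|\le1$ and $\mathsf EU^2\le ca^2$. The inequality $e^U\le1+U+U^2$ gives $\mathsf E\exp\{n(\mathsf E_nU-\mathsf EU)\}\le p^c$. Hence
$$
\Pr\{\mathsf E_nU-\mathsf EU>(c+3)a^2\}\le p^{-3}.
$$

Let $Z$ range over the $O(p^2)$ variables $x_jx_k$, $w(\epsilon)x_jx_k$, $x_j\psi(\epsilon)$ and $D_j$, and put $Z'=Z\,\mathbb I(|Z|\le1/a)$. Each has $\mathsf EZ^2\le c$, so $|\mathsf EZ-\mathsf EZ'|\le ca$. The largest absolute sample value of all these variables is $O_p(K^2)=o_p(1/a)$, so with high probability truncation changes none of them.

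Apply the tail bound to $U=\pm aZ'$ and $U=(aZ')^2$, and take a union bound. With high probability, every $Z$ satisfies
$$
|\mathsf E_nZ-\mathsf EZ|\le(2c+3)a,\qquad \mathsf E_nZ^2\le2c+3 .
$$
Finally, $\mathsf E[x_j\psi(\epsilon)]=0$, and $\max_j\mathsf ED_j=o(a)$ by the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *There is a constant $C_0=C_0(\tau,\mu,c)$ for which the following holds on $\mathcal E$. Let $G$ be $\hat\Sigma$ or a principal submatrix of it, and let $P_\nu$ be $\mu$-amenable. Let $\hat b$ minimize $F+P_\nu$ over the ball $\{\|\cdot\|_1\le r\}$, and let $b$ be a point of this ball with at most $k$ nonzero entries. Suppose that*
$$
F(b+d)\ge F(b)-g^\top d+\tfrac{\tau_0}{2}d^\top Gd\ \text{ for all }d,\qquad \nu\ge C_0(\|g\|_\infty+ra).
$$
*Then $\|\hat b-b\|_2\le C\sqrt k\,\nu$ and $\|\hat b-b\|_1\le Ck\nu$.*

*Proof.* Put $d=\hat b-b$ and $\theta=\kappa/(4\mu+2\kappa)$, so that $2\theta\le1$ and $\theta\mu\le\kappa/4$. Since $\|d\|_1\le2r$, on $\mathcal E$ we have $\tau_0d^\top Gd\ge\kappa\|d\|_2^2-Cra\|d\|_1$. For $C_0$ large, comparing the objective at $\hat b$ and $b$ therefore gives
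$$
\tfrac\kappa2\|d\|_2^2\le\theta\nu\|d\|_1+P_\nu(b)-P_\nu(\hat b).
$$
Let $A$ be the support of $b$. By (1), keeping only the fraction $2\theta$ of the penalty outside $A$,
$$
P_\nu(b)-P_\nu(\hat b)\le\nu\|d_A\|_1-2\theta P_\nu(d_{A^c})\le\nu\|d_A\|_1-2\theta\nu\|d_{A^c}\|_1+\theta\mu\|d\|_2^2 .
$$
Combining the two displays yields
$$
\tfrac\kappa4\|d\|_2^2+\theta\nu\|d\|_1\le(1+2\theta)\nu\|d_A\|_1\le2\nu\sqrt k\,\|d\|_2 .
$$
Hence $\|d\|_2\le8\sqrt k\,\nu/\kappa$ and $\|d\|_1\le16k\nu/(\kappa\theta)$. ∎

### A.1. Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** The slope of $\psi$ is at least $\tau_0$. So $F(\beta)=\frac12\mathsf E_n\rho_\tau(y-X^\top\beta)$ satisfies the lower bound in Lemma A.2 with $b=\beta^\ast$, $g=S$ and $G=\hat\Sigma$. On $\mathcal E$ we have $\|S\|_\infty+Ra\le C\lambda/M$, so the lemma applies when $M$ is large. ∎

**Proof of Lemma 1.** Let $J=\mathbb I(|\epsilon|\le|X^\top\delta|)$. If $J=0$, the segment from $\epsilon$ to $\hat\epsilon$ avoids zero. Thus $w(\hat\epsilon)$ and $\tilde w$ both differ from $w(\epsilon)$ by at most $J$. By Lemma A.1 and $2|x_jx_k|\le x_j^2+x_k^2$, it suffices to show that $\max_j\mathsf E_n[x_j^2J]\le C\eta$.

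Work on $\mathcal E$. Put $L=cK$, and let $r=Cs\lambda\ge a$ be the nonrandom bound on $\|\delta\|_1$ from Proposition 1. Since $|x_k|\le L+D_k/L$,
$$
|X^\top\delta|\le Lr+L^{-1}\sum_k|\delta_k|D_k .
$$
So $J=1$ forces either $|\epsilon|\le2Lr$ or $\sum_k|\delta_k|D_k>L^2r$. Consequently,
$$
x_j^2J\le D_j+L^2J\le D_j+L^2\,\mathbb I(|\epsilon|\le2Lr)+r^{-1}\sum_k|\delta_k|D_k .
$$
The indicator has mean and variance at most $4cLr$, and $nLr\to\infty$. By Chebyshev's inequality, its sample average is at most $8cLr$ with high probability. Averaging the last display gives $\max_j\mathsf E_n[x_j^2J]\le Ca+8cL^3r\le C\eta$. ∎

### A.2. Proof of Theorem 1

Work on $\mathcal E$ and the event of Lemma 1. The eigenvalues of $H$ lie in $[\kappa,c]$. Hence $\phi_j^2\in[\kappa,c]$, $\|v_j\|_2\le C$ and, by sparsity, $\|v_j\|_1\le C\sqrt t$.

The $j$th node-wise loss is quadratic, with Hessian $\hat H_{-j,-j}\succeq\tau_0\hat\Sigma_{-j,-j}$. By (4), its negative gradient at $\varphi_j$ is
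$$
g=(\hat Hv_j)_{-j}=((\hat H-H)v_j)_{-j}.
$$
Thus $\|g\|_\infty+R_ja\le C\sqrt t\,\eta+R_ja\le C\lambda_j/M$. For $M$ large, Lemma A.2 shows that $d_j=\hat v_j-v_j$ satisfies
$$
\|d_j\|_2\le C\sqrt t\,\bar\lambda,\qquad \|d_j\|_1\le Ct\bar\lambda .
$$
In particular, $\|\hat v_j\|_1\le C\sqrt t$.

The $j$th entry of $d_j$ is zero, so $d_j^\top Hv_j=0$ by (4). Therefore
$$
\hat\phi_j^2-\phi_j^2=d_j^\top Hd_j+\hat v_j^\top(\hat H-H)\hat v_j+\hat\varphi_j^\top\nabla Q_{\lambda_j}(\hat\varphi_j).
$$
By (1) and (A.1), the right side is at most $C(t\bar\lambda^2+t\eta+\sqrt t\,\bar\lambda)\le C\sqrt t\,\bar\lambda=o(1)$ in absolute value. All the bounds now follow from
$$
\hat\Theta_j-\Theta_j=\hat\phi_j^{-2}d_j+(\hat\phi_j^{-2}-\phi_j^{-2})v_j. \qquad ∎
$$

### A.3. Proof of Theorem 2

The $j$th entry of the right side of (3) is bounded in absolute value by
$$
\|\hat\Theta_j-\Theta_j\|_1\|S\|_\infty+c\,\|\hat\Theta_j-\Theta_j\|_2\|\delta\|_2+\|\hat\Theta_j\|_1\|\tilde H-H\|_\infty\|\delta\|_1 .
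$$
With high probability this is at most $C(t\bar\lambda a+\sqrt{st}\,\lambda\bar\lambda+\sqrt t\,\eta\,s\lambda)$ for all $j$. By (A.1), it is at most $C(s\vee t)\lambda\bar\lambda$. ∎

### A.4. Proof of Theorem 3

We use two classical facts about a triangular array whose $n$th row consists of $n$ i.i.d. real variables $Z_i$ with mean zero and variance one. Lindeberg's condition is equivalent to $\sqrt n\,\mathsf E_nZ\xrightarrow{d}\mathcal N(0,1)$, and it implies $\mathsf E_nZ^2\to1$ in probability. These are the theorems of Lindeberg–Feller and Raikov; see Gnedenko and Kolmogorov (1954).

Condition (L) is equivalent to Lindeberg's condition for $u^\top\zeta$ for every fixed unit vector $u$. By the Cramér–Wold device and polarization, (L) is therefore equivalent to $\sqrt n\,\mathsf E_n\zeta\xrightarrow{d}\mathcal N_{p_0}(0,\mathbf I)$, and it implies $\mathsf E_n[\zeta\zeta^\top]\to\mathbf I$ in probability.

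*The variance is nondegenerate.* For a unit vector $u$, put $b=\mathbf R^\top u$, $U=b^\top\Theta X$ and $V=b^\top X$. The conditions on $\mathbf R$ give $\|b\|_1\le C$ and $\|b\|_2^2\ge1/C$. Thus $\mathsf EU^2\le C$ and $\mathsf EV^4\le C$. For $h>0$ we have $w(\epsilon)\le\mathbb I(|\epsilon|\le h)+|\psi(\epsilon)|/h$. Hölder's inequality and the density bound then give
$$
\|b\|_2^2=b^\top\Theta Hb=\mathsf E[w(\epsilon)UV]\le Ch^{1/4}+Ch^{-1}(u^\top\Omega_{\mathbf R}u)^{1/2}.
$$
Choosing a small fixed $h$ bounds $u^\top\Omega_{\mathbf R}u$ away from zero, uniformly in $u$.

*The influence values are close.* By (2),
$$
\hat\xi-\xi=\mathbf R(\hat\Theta-\Theta)X\psi(\epsilon)-\mathbf R\hat\Theta X\,\tilde w\,X^\top\delta .
$$
By Minkowski's inequality, Theorem 1 and Lemma A.1, the first term has empirical norm $O_p(t\bar\lambda)$. The second is $O_p(\sqrt t\,K^2s\lambda)=O_p(\bar\lambda)$ uniformly over the sample. Hence
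$$
\|\hat\xi-\xi\|_n=O_p(t\bar\lambda)=o_p(1). \tag{A.2}
$$
For any vectors $Z_i$ and $\hat Z_i$, the Cauchy–Schwarz inequality also gives
$$
\|\mathsf E_n[\hat Z\hat Z^\top]-\mathsf E_n[ZZ^\top]\|_\infty\le\|\hat Z-Z\|_n\big(2\|Z\|_n+\|\hat Z-Z\|_n\big). \tag{A.3}
$$

*Part (i).* By Theorem 2 and nondegeneracy, the left side of (5) equals $\sqrt n\,\mathsf E_n\zeta+o_p(1)$. This proves the equivalence. Under (L), apply (A.3) with $Z=\zeta$ and $\hat Z=\Omega_{\mathbf R}^{-1/2}\hat\xi$. By (A.2),
$$
\Omega_{\mathbf R}^{-1/2}\hat\Omega_{\mathbf R}\Omega_{\mathbf R}^{-1/2}=\mathsf E_n[\zeta\zeta^\top]+o_p(1)=\mathbf I+o_p(1).
$$
Slutsky's lemma now gives the limit of $T_{\mathbf R}$.

*Part (ii).* Since $\|\mathbf R\Theta\|_{l_\infty}\le C\sqrt t$, the eighth moments and Minkowski's inequality give $\mathsf E\|\xi\|_2^4=O(t^2)$. By (A.1), $t/\sqrt n\le t\bar\lambda\to0$. So $\mathsf E\|\zeta\|_2^4=o(n)$, which implies (L). The same moment bound gives $\|\xi\|_n=O_p(\sqrt t)$ and, by Chebyshev's inequality,
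$$
\|\mathsf E_n[\xi\xi^\top]-\Omega_{\mathbf R}\|_\infty=O_p(t/\sqrt n).
$$
Together with (A.2) and (A.3), this yields $\|\hat\Omega_{\mathbf R}-\Omega_{\mathbf R}\|_\infty=O_p(t^{3/2}\bar\lambda)$.

*Part (iii).* If the law of $\xi$ is fixed, (L) follows by dominated convergence.

Suppose instead that the law of $\epsilon$ is fixed and $t=t_n$ is non-decreasing. By (A.1) and Assumption 2, $t^{3/2}K^3/n\le t\lambda\bar\lambda=o(n^{-1/2})$, so $\sqrt t\,K=o(n^{1/6})$. Since $\max_i|\epsilon_i|=O_p(K)$, it follows that $\Pr(\sqrt{t_m}\,|\epsilon|>m^{1/6})\le1/m$ for all large $m$.

Put $Y=\sqrt{t_n}\,|\epsilon|$. For $z\ge n^{1/6}$, taking $m=\lfloor z^6\rfloor\ge n$ gives $\Pr(Y>z)\le2z^{-6}$. Integrating, $\mathsf E[Y^4\,\mathbb I(Y>n^{1/6})]\le6n^{-1/3}$.

Finally, $\|\zeta\|_2\le WY$, where $W=\|\Omega_{\mathbf R}^{-1/2}\mathbf R\Theta X\|_2/\sqrt t$ satisfies $\mathsf EW^4\le C$. Splitting according to whether $Y\le n^{1/6}$, the expectation in (L) is at most
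$$
\frac{n^{2/3}\,\mathsf EW^4}{h^2n}+\big(6n^{-1/3}\,\mathsf EW^4\big)^{1/2}\to0. \qquad ∎
$$

## References

Bühlmann, P., van de Geer, S., 2011. *Statistics for High-Dimensional Data.* Springer.

Caner, M., Kock, A.B., 2018. Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative Lasso. *J. Econometrics* 203, 143–168.

Cao, W., Wang, S., 2026. Debias online expectile regression for high-dimensional stream data and statistic inference. arXiv:2611.09431.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Gnedenko, B.V., Kolmogorov, A.N., 1954. *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley.

Gu, Y., Zou, H., 2016. High-dimensional generalizations of asymmetric least squares regression and their applications. *Ann. Statist.* 44, 2661–2694.

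Janková, J., van de Geer, S., 2016. Confidence regions for high-dimensional generalized linear models under sparsity. arXiv:1610.01353.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Li, X., Li, Y.-N., Zhang, L.-X., Zhao, J., 2024. Inference for high-dimensional linear expectile regression with de-biased method. arXiv:2401.07267. Journal version, not compared here: *Comput. Statist. Data Anal.*, article 107997.

Loh, P.-L., Wainwright, M.J., 2015. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 559–616.

Loh, P.-L., Wainwright, M.J., 2017. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2455–2482.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

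Ning, Y., Liu, H., 2017. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45, 158–195.

van de Geer, S., Bühlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

Voltarelli, L., Oliveira, R.I., 2026. Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Zhang, C.-H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.

Zhang, C.-H., Zhang, T., 2012. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 576–593.
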